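# "All" and "Any" Questions Nearly Attain the Information Limit of Data Labeling Using Only Marginal Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to save an expert's time is to ask about groups: "are all of these points from class $c$?" or "is any of them from class $c$?". A practical learner must choose the groups from the class probabilities of single points, although the labels are dependent and the expert makes mistakes. We prove that these restrictions cost very little. We give a randomized rule that sees only posterior marginal probabilities and multiplies them as if the labels were independent. Take any joint law of $N$ labels in $C$ classes, and any expert error rate $\eta<1/2$. The rule labels the whole pool correctly with high probability. Its expected number of questions is at most $1.06$ times that of the best strategy allowed to ask *arbitrary* yes/no questions, plus $O(C\log N/(1-2\eta)^2)$. When a fraction $\epsilon$ of wrong labels is tolerated, a corresponding bound holds in terms of the rate–distortion function. The factor tends to $1$ for many equally likely classes and for rare positives. No strategy based on these questions attains the factor $1$ for every law, and for a noisy expert the order of the additive term cannot be improved in general.

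## 1 Introduction

Training data for AI systems are often labeled by specialists, and active learning tries to use their time well. Huang, Yang and Fu (2025) proposed adding two group questions, "All" and "Any", to the usual "Class" question. Their method predicts the answer for a group by multiplying the model's probabilities for its members, and it performs well in experiments. Their rate theorems concern questions about one point, and they leave imperfect experts and large numbers of classes for future work. This raises a basic question: how close can such a method come to the best possible use of a yes/no answer?

There are three reasons to expect a large loss. First, "All" and "Any" are very special yes/no questions, and each concerns only one class. Second, a product of marginal probabilities ignores the dependence between labels, although dependence is what makes learning possible. Ignoring it is known to produce redundant batches (Kirsch et al., 2019). Third, answers can be wrong, and repeating questions wastes much of the budget.

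Earlier guarantees address these difficulties in part. For arbitrary yes/no questions, the complexity is governed by metric entropy (Kulkarni et al., 1993). Noisy answers can be used at channel capacity when the available questions realize every partition of the hypotheses (Naghshvar et al., 2013). Kontonis et al. (2024) label $N$ points with $O(d\log N)$ "All" questions for a binary class of VC dimension $d$. They assume a perfect expert and count the hypotheses consistent with a whole group. Balcan and Hanneke (2012) allow noisy labels, with questions that also return a witness and a bound proportional to $C$.

Group testing uses only "Any". There, bounds in terms of the entropy plus the number of positives are known for independent labels (Li et al., 2014) and, using the joint posterior, for dependent labels (Nikpey et al., 2024). Bayesian designs based on belief propagation or particles have been studied empirically (Sakata, 2020; Cuturi et al., 2020).

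We show that the three difficulties together cost a factor of at most $1.06$ and an additive term of order $C\log(1/\epsilon)$. To our knowledge, no such guarantee was known for general dependent labels and a noisy expert, even with access to the joint posterior. The main new fact is that the product of marginals corrects itself. For a *randomly drawn* group it can be badly wrong in only $O(C\log(1/\epsilon))$ rounds on average, however long the procedure runs. This is related in spirit to the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), in which revealing random coordinates removes correlations. Here the observations are noisy, adaptive group answers, and the accuracy must be relative to a shrinking error rate. The accounting of information per question follows Freund et al. (1997).

Section 2 sets up the problem, and Section 3 describes the rule. Section 4 states the results, which Section 5 applies to three examples. Section 6 discusses what remains open. The proofs are in the supplementary material at the end.

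## 2 Background and Notation

The pool has $N$ points with unknown labels $Y=(Y_1,\dots,Y_N)\in\{1,\dots,C\}^N$, where $C\ge2$. The law $\pi$ of $Y$ is arbitrary. For example, it may arise by drawing $\theta$ from a prior and then drawing each $Y_i$ from a model $p(x_i;\theta)$. Let $\mathrm{dist}(y,y')$ be the fraction of points at which two labelings differ. The *error* of an output is its distance to $Y$.

A *yes/no question* is any $\{0,1\}$-valued function of $Y$. For a class $c$ and a group $S$, "All" asks whether $Y_i=c$ for all $i\in S$, and "Any" asks whether $Y_i=c$ for some $i\in S$. Each question costs one unit. Each answer is flipped independently with a known probability $\eta\in[0,1/2)$. We write $\log$ for the base-2 logarithm and $h$ for the binary entropy, and put
$$\beta=1-2\eta,\qquad \Gamma=1-h(\eta).$$
Thus $\Gamma$ is the capacity of the expert, and it has the order of $\beta^2$.

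Let $\mathcal F_t$ be the history after $t$ questions, including the learner's random choices. The model reports the marginals $p_{ic}=\Pr(Y_i=c\mid\mathcal F_t)$. The *plug-in labeling* gives each point its most probable class. Its posterior expected error is
$$r_t=\frac1N\sum_{i=1}^N\Big(1-\max_c p_{ic}\Big).$$

The rate–distortion function $R(\epsilon)$ is the minimum of the mutual information $I(Y;Y')$ over random labelings $Y'$ with $E\,\mathrm{dist}(Y,Y')\le\epsilon$. Define $\bar R(\epsilon)$ in the same way, requiring $\mathrm{dist}(Y,Y')\le\epsilon$ almost surely. Then $R(\epsilon)\le\bar R(\epsilon)\le H(Y)$, where $H$ denotes entropy.

The letter $K$ denotes an absolute constant that may change from line to line. We also use
$$u^*=\frac{3-\sqrt5}{2}\approx0.382,\qquad \kappa=\frac{2+\sqrt5}{4}\approx1.059 .$$
The number $u^*$ is the cutoff of Ungar (1960) in classical group testing.

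## 3 Methodology

The rule has two parameters, a target error $\epsilon\in(0,1)$ and a tolerance $\gamma\in(0,1/10]$.

### 3.1 Choosing the class and the question

Put $u_{ic}=\min(p_{ic},1-p_{ic})$, and let $M_c=\sum_i u_{ic}$ be the total uncertainty about class $c$. Call $c$ *eligible* if $M_c\ge\mu$, where $\mu=N\epsilon/(2C)$. We draw an eligible class with probability proportional to $M_c$, and then write $p_i,u_i$ for $p_{ic},u_{ic}$.

The points are divided into six cells by *side* and *level*. The low side has $p_i\le1/2$, and the high side has $p_i>1/2$. The first, second and third levels have $u_i$ in $[0,\sqrt\gamma)$, $[\sqrt\gamma,u^*)$ and $[u^*,1/2]$, respectively. We select a cell $I$ that maximizes $M_I=\sum_{i\in I}u_i$, so that $M_I\ge M_c/6$.

We ask "Any" if $I$ is on the low side and "All" if it is on the high side. Define $Z_i=\mathbf 1\{Y_i=c\}$ in the first case and $Z_i=\mathbf 1\{Y_i\ne c\}$ in the second, and call $i$ a *surprise* if $Z_i=1$. A point $i\in I$ is a surprise with probability $u_i$. In both cases, the question asks whether the group contains a surprise.

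### 3.2 Exploitation and exploration

Draw $i_1,i_2,\dots$ independently and uniformly from $I$. Put
$$S_j=\{i_1,\dots,i_j\},\qquad q_j=\prod_{l\le j}(1-u_{i_l}),$$
with $S_0=\emptyset$ and $q_0=1$. The number $q_j$ is the probability of no surprise that we would predict if all the draws had independent labels.

The *exploitation group* is $S_\sigma$, where $\sigma$ is the first $j$ with $q_j\le q^*$. The threshold $q^*$ equals $1/(2-\sqrt\gamma)$ on the first level and $1-u^*$ on the other two. The *exploration group* is $S_J$, where $J=\max\{j:q_j>V\}$ and $V$ is an independent uniform variable on $(0,1)$. An empty group still counts as a question.

> **Algorithm 1.** While $r_t>\epsilon$:
> 1. Draw an eligible class $c$ and select the cell $I$.
> 2. Ask about $S_\sigma$ with probability $1-\gamma$, and about $S_J$ otherwise.
> 3. Obtain the updated marginals.
>
> Return the plug-in labeling.

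The rule uses no joint probabilities and no search over groups. The expected size of a group is at most $12C/\epsilon$.

Random drawing matters. Suppose the pool consists of $\sqrt N$ blocks of $\sqrt N$ points, and exactly one block is positive. Let the blocks have nearly equal but distinct probabilities. Filling a group with the most uncertain points until $q_j\approx1/2$ stays inside one block. That choice needs order $\sqrt N$ questions, although $H(Y)\le\frac12\log N$.

For a random group, an inaccurate product is itself useful. It means that the answer for an initial segment $S_j$ is correlated with a typical next draw, and hence with much of the cell. An exploration question then lowers, in expectation, the logarithm of the total uncertainty about class $c$. That logarithm has little room to fall.

## 4 Theory

We establish (1) the standard limit for arbitrary yes/no questions, (2) that Algorithm 1 nearly attains it, (3) a version that needs no prior, and (4) lower bounds specific to "All" and "Any".

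### 4.1 Arbitrary yes/no questions

**Lemma 1.** *A strategy that asks $T$ yes/no questions and has expected error at most $\epsilon$ satisfies $ET\ge R(\epsilon)/\Gamma$. If it gets at most one label wrong in expectation, then $ET\ge\{H(Y)-\log(eNC)\}/\Gamma$.*

### 4.2 "All" and "Any" questions chosen from marginals

**Theorem 1.** *There is an absolute constant $K$ such that the following holds for all $N,C,\pi,\eta,\epsilon$ and $\gamma$. Define*
$$\Lambda(x)=\frac1\Gamma\left[\min\Big\{(\kappa+5\gamma)x,\ (1+7\gamma)x+\frac{KNr_0}{\gamma}\Big\}+\frac{KC}{\gamma^3}\log\frac2\epsilon\right].$$

1. *Algorithm 1 returns a labeling with posterior expected error at most $\epsilon$. Its number of questions $T$ satisfies $ET\le\Lambda\big(\bar R(\gamma^2\epsilon/100)\big)$.*
2. *There is a stopping time $\tau\le T$ with $E\tau\le\Lambda\big(R(\gamma^2\epsilon/100)\big)$ at which the plug-in labeling has expected error at most $2\epsilon$.*

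The number of classes enters only through the additive term. The second entry of the minimum gives a factor close to $1$ when the required information is much larger than $Nr_0$, the expected number of mistakes of the initial model. The stopping time in part 2 may depend on $\pi$ beyond its marginals, but the questions do not.

Theorem 1 evaluates the rate–distortion function at a finer scale than Lemma 1 does. For complete labeling this difference disappears.

**Corollary 1.** *Let $\mathrm{OPT}$ be the least expected number of arbitrary yes/no questions needed to get at most one label wrong in expectation. For $\delta\in(0,1)$, Algorithm 1 with $\epsilon=\delta/N$ finds every label with probability at least $1-\delta$, and*
$$ET\le(\kappa+5\gamma)\,\mathrm{OPT}+\frac{KC}{\gamma^3\Gamma}\log\frac{2N}{\delta}.$$

The benchmark strategy knows $\pi$ completely. For a small fixed $\gamma$, the leading factor is below $1.06$. We have not optimized $K$, and the proof gives a large value.

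### 4.3 Guarantees without a prior

Let $\mathcal H$ be any set of labelings. Let $\mathcal N(s)$ be the least number of labelings needed to approximate every member of $\mathcal H$ within distance $s$.

**Theorem 2.** *There is a randomized strategy using only "All" and "Any" such that, for every true labeling in $\mathcal H$, the expected error is at most $2\epsilon$ and*
$$\Gamma\,ET\le(\kappa+9\gamma)\log\mathcal N(\gamma^3\epsilon/100)+KC\gamma^{-4}\log(2/\epsilon).$$
*Conversely, a yes/no strategy with expected error at most $\epsilon$ for every labeling in $\mathcal H$ has $\Gamma\,ET\ge(1-\gamma)\log\mathcal N(2\epsilon/\gamma)-1$ for some labeling in $\mathcal H$.*

### 4.4 Limits of "All" and "Any" questions

Both losses in Theorem 1 reflect the questions themselves, to the following extent.

**Theorem 3.** *The following bounds hold for every strategy using "All" and "Any", even one that knows $\pi$.*

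1. *Let $C=2$ and $\eta=0$, and let the labels be independent with $\Pr(Y_i=1)=2/5$. Getting at most one label wrong in expectation requires $ET\ge1.001\,H(Y)-K\log(2N)$.*
2. *Let $C$ be even, $\eta>0$ and $\epsilon\le C^{-4}$. There are a pool and a law with $H(Y)\le\log C$ for which expected error at most $\epsilon$ requires*
$$ET\ge\frac{C\log(1/\epsilon)}{32\beta\log\{(1-\eta)/\eta\}}.$$

Algorithm 1 may use large groups. The last result shows when they are needed. Its upper bound uses the joint law.

**Theorem 4.** *Let $C=2$ and $\eta=0$. Let $T_m$ be the least expected number of "All" and "Any" questions, each on at most $m$ points, needed to determine $Y$ with certainty. For every $\pi$ and $m$,*
$$\max\{T_1/m,\ H(Y)\}\le T_m\le 4T_1/m+6H(Y)+4.$$

Thus, up to constants, groups of size $m$ divide the optimal number of single labels by $m$ until the entropy is reached.

## 5 Examples

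In each example, $\eta$ is fixed and $\gamma$ tends to zero sufficiently slowly. The first two use $\epsilon=N^{-2}$.

**Many classes.** Let the labels be independent and uniform, with $C\to\infty$ and $C=o(N)$. Then $H(Y)=N\log C$ and $Nr_0\le N$. Algorithm 1 uses $(1+o(1))(\log C)/\Gamma$ questions per point, which is optimal. Asking "is this point from class $c$?" takes order $C$ questions per point.

**Rare positives.** Let the positives form a uniformly random set among those of size $k$ or $k-1$, with $k\to\infty$ and $k=o(N)$. Algorithm 1 finds them with probability tending to one, using $(1+o(1))k\log(N/k)/\Gamma$ questions in expectation. This is again optimal. With "Any" for the positive class alone, $\eta>0$ and a fixed budget, at least $(1-o(1))k\log k/\log\{(1-\eta)/\eta\}$ questions are necessary (Scarlett, 2019, Theorem 4). Adding "All" removes this term, which dominates when $\log k\gg\log(N/k)$.

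**VC classes.** A binary class of VC dimension $d$ has $\mathcal N(s)\le e(d+1)(2e/s)^d$ (Haussler, 1995). As $d\to\infty$ and $\epsilon\to0$, Theorem 2 gives at most $(\kappa+o(1))\,d\log(1/\epsilon)/\Gamma$ questions on every pool. Single labels can require order $1/\epsilon$ questions, even for intervals on a line.

## 6 Concluding Remarks

Random "All" and "Any" questions, sized by a product of marginals, are nearly as efficient as any yes/no questions. This holds for every dependence structure, every number of classes and every level of independent expert error.

The result concerns Algorithm 1, and it does not cover the gain-maximizing rule of Huang, Yang and Fu (2025). It assumes exact posterior marginals, a cost that does not depend on group size, and expert errors that are independent and of known rate. Its objective is to label the pool, which differs from estimating a classifier from noisy labels. Miscalibrated models and error rates that grow with the group remain open. So does the best universal factor, which we have placed between $1.001$ and $1.06$.

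# Supplementary Material

## S1 Proofs of Lemma 1 and Corollary 1

Let $Y'$ be a random labeling that, given $Y$, is independent of the expert's errors and the learner's randomness. Let $H_t(Y')$ be the entropy of its conditional law given $\mathcal F_t$, and put
$$\iota_t(Y')=H_t(Y')-E\{H_{t+1}(Y')\mid\mathcal F_t\}\ge0 .$$
For every almost surely finite stopping time $\tau$, telescoping and data processing give
$$E\sum_{t<\tau}\iota_t(Y')=I(Y';\mathcal F_\tau)\le I(Y;Y').\tag{1}$$

An answer has entropy at most $1$, and entropy $h(\eta)$ given $Y$ and the question. Hence $\iota_t(Y)\le\Gamma$. An output $\hat Y$ therefore satisfies $I(Y;\hat Y)\le\Gamma\,ET$, which proves the first claim of Lemma 1.

If at most one label is wrong in expectation, Fano's inequality at each point and concavity give
$$H(Y\mid\hat Y)\le Nh(1/N)+\log C\le\log(eNC).$$
This proves the second claim. Corollary 1 follows from that claim, Theorem 1, Markov's inequality and $\bar R\le H(Y)$. ∎

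## S2 Proof of Theorem 1

In S2.1–S2.4 we consider one round with $r_t>\epsilon$, and everything is conditional on $\mathcal F_t$. In S2.1–S2.3 the class $c$ and the cell $I$ are also fixed.

### S2.1 Preliminaries

Since $\sum_c u_{ic}\ge1-\max_c p_{ic}$, the eligible classes have total uncertainty
$$M^*\ge Nr_t-C\mu\ge Nr_t/2.\tag{2}$$
In particular, an eligible class exists.

On the first level, $q_\sigma$ lies between $(1-\sqrt\gamma)/(2-\sqrt\gamma)$ and $1/(2-\sqrt\gamma)$. On the second, it lies between $(1-u^*)^2=u^*$ and $1-u^*$. On the third, $\sigma=1$ and $1/2\le q_\sigma\le1-u^*$. Consequently,
$$|1-2q_\sigma|\le\sqrt5-2\ \text{ always},\qquad (1-2q_\sigma)^2\le\gamma\ \text{ on the first level}.\tag{3}$$
Also, $q_j>1/2$ for $j<\sigma$.

Put $\bar u=M_I/|I|$. Since $q_\sigma\ge u^*$,
$$\sum_{l\le\sigma}u_{i_l}\le\ln(1/u^*)<\frac{26}{27},\qquad \bar u\,E\sigma\le1,\tag{4}$$
where the second inequality follows from Wald's identity. Moreover, $EJ=\sum_{j\ge1}(1-\bar u)^j\le1/\bar u$. As $1/\bar u\le6N/\mu=12C/\epsilon$, this proves the bound on group sizes in Section 3.2.

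For $S\subseteq I$, let $A_S$ be the indicator that $S$ contains no surprise, and let $F(S)=EA_S$. Define
$$a(S)=\frac1{M_I}\sum_{i\in I}(1-u_i)\operatorname{Cov}(A_S,Z_i),\qquad b(S)=\frac1{M_I}\sum_{i\in I}\operatorname{Cov}(A_S,Z_i)^2 .$$

### S2.2 The error of the product

**Lemma 2.** $E\{F(S_\sigma)-q_\sigma\}^2\le2E\{a(S_J)^2+b(S_J)\}$.

*Proof.* Put $D_j=F(S_j)-q_j$, so that $D_0=0$. If $i_{j+1}=i$, then $A_{S_{j+1}}=A_{S_j}(1-Z_i)$, whether or not $i$ was drawn before. Hence
$$D_{j+1}=(1-u_i)D_j-\operatorname{Cov}(A_{S_j},Z_i).$$
Square this identity and average over $i\in I$, using $(1-u_i)^2\le1-u_i$. With $a=a(S_j)$ and $b=b(S_j)$,
$$E(D_{j+1}^2\mid i_1,\dots,i_j)\le(1-\bar u)D_j^2-2\bar u\,aD_j+\bar u\,b\le D_j^2+\bar u(a^2+b).$$
Write $f=a^2+b$. Since $D_j$ is bounded, optional stopping gives $ED_\sigma^2\le\bar u\,E\sum_{j<\sigma}f(S_j)$.

Given the draws, $J=j$ has probability $q_j-q_{j+1}=q_ju_{i_{j+1}}$. The factor $u_{i_{j+1}}$ is independent of the first $j$ draws and has mean $\bar u$. Therefore
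$$Ef(S_J)=\bar u\sum_{j\ge0}E\{q_jf(S_j)\}\ge\frac{\bar u}{2}\,E\sum_{j<\sigma}f(S_j).\qquad∎$$

### S2.3 The potential

For each class define
$$G_c=\sum_i(p_{ic}-p_{ic}^2),\qquad \tilde G_c=\sum_i(p_{ic}-p_{ic}^3).$$
These satisfy $G_c\le M_c$ and $\tilde G_c\le2M_c$. Put
$$\Psi_t=\sum_{c=1}^C\big\{\ln(1+G_c/\mu)+\ln(1+\tilde G_c/\mu)\big\}.$$
The marginals are martingales, and each logarithm is a concave function of them. So each logarithm is a nonnegative supermartingale, whatever questions are asked. Since $\sum_cG_c\le N$ and $\sum_c\tilde G_c\le N$, Jensen's inequality gives
$$\Psi_0\le2C\ln(1+2/\epsilon).\tag{5}$$
Let $\beta^2\omega(S)$ be the expected decrease of $\Psi$ when the question about $S$ is asked.

**Lemma 3.** *For every $S\subseteq I$, we have $a(S)^2+b(S)\le K\gamma^{-1/2}\omega(S)$.*

*Proof.* Write $\omega=\omega(S)$. For every point of the pool, put $v_i=\operatorname{Cov}(A_S,\mathbf 1\{Y_i=c\})$. If one answer has probability zero, then all $v_i$ vanish and there is nothing to prove. Otherwise, an answer of probability $P$ changes $p_i$ by
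$$\Delta_i=\pm\beta v_i/P,$$
with the same sign for all $i$. Thus $E\Delta_i=0$, and
$$E\Delta_i^2\ge4\beta^2v_i^2.\tag{6}$$

*Step 1: the sum of squared covariances.* The expected decrease of $G_c$ is $\sum_iE\Delta_i^2$. Eligibility gives $\mu+G_c\le2M_c$. Using $\ln x\le x-1$, we obtain $\beta^2\omega\ge4\beta^2\sum_iv_i^2/(2M_c)$. That is,
$$\sum_iv_i^2\le M_c\,\omega/2.\tag{7}$$
In particular, $b(S)\le3\omega$.

*Step 2: two linear combinations.* Let $f(p)$ be $p-p^2$ or $p-p^3$. Put
$$\Phi=\sum_if(p_i),\qquad L=\sum_if'(p_i)v_i,\qquad \xi=\frac{\sum_if'(p_i)\Delta_i}{\mu+\Phi}.$$
By concavity, the answer multiplies $\mu+\Phi$ by a positive factor that is at most $1+\xi$. Also $E\xi=0$.

Consider an answer of probability at least $1/2$. For this answer $1+\xi\le2$, because $1+\xi$ is positive with mean one. For the same answer $|\xi|\ge\beta|L|/(3M_c)$, because $\mu+\Phi\le3M_c$. Apply $\ln(1+\xi)\le\xi-\xi^2/4$, valid on $(-1,1]$, to this answer, and $\ln(1+\xi)\le\xi$ to the other. We get
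$$E\ln(1+\xi)\le-\frac{\beta^2L^2}{72M_c^2}.$$
Hence, for both choices of $f$,
$$\Big|\sum_if'(p_i)v_i\Big|\le9M_c\sqrt\omega.\tag{8}$$

*Step 3: the quantity $a(S)$.* Put $g_i=(1-u_i)\mathbf 1\{i\in I\}$, so that $M_I|a(S)|=|\sum_ig_iv_i|$. Let $\psi(p)=(1-p)(1-3p)$, and note that
$$\psi(p)=2(1-2p)-(1-3p^2),\qquad \psi(1-p)=(1-2p)-(1-3p^2).$$
If $I$ is on the first level, set $w_i=\psi(p_i)$ when $I$ is on the low side and $w_i=\psi(1-p_i)$ when it is on the high side. If $I$ is on another level, set $w_i=0$. In every case, (8) gives $|\sum_iw_iv_i|\le27M_c\sqrt\omega$.

Direct substitution shows that $|g_i-w_i|\le3u_i$ when $u_i<\sqrt\gamma$, and that $|g_i-w_i|\le2$ otherwise. So $\sum_i(g_i-w_i)^2\le4M_c/\sqrt\gamma$. By (7) and the Cauchy–Schwarz inequality,
$$M_I|a(S)|\le\big(27+\sqrt2\,\gamma^{-1/4}\big)M_c\sqrt\omega.$$
The bound $M_I\ge M_c/6$ completes the proof. ∎

An exploration question is asked with probability $\gamma$, and no question increases $\Psi$ in expectation. Combining Lemmas 2 and 3 and averaging over $c$ therefore gives
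$$E\{F(S_\sigma)-q_\sigma\}^2\le K\gamma^{-3/2}\beta^{-2}\,E(\Psi_t-\Psi_{t+1}).\tag{9}$$

### S2.4 The information in one round

Let $Y'$ be as in S1. Put $\rho_t=E\{\mathrm{dist}(Y,Y')\mid\mathcal F_t\}$ and $\lambda=\gamma^2/100$.

**Lemma 4.** *If $r_t>\epsilon$ and $\rho_t\le\lambda r_t$, then*
$$\iota_t(Y')\ge\Gamma\{1-3\gamma-E(1-2q_\sigma)^2\}-K\gamma^{-5/2}E(\Psi_t-\Psi_{t+1}).$$

*Proof.* Put $\varphi(x)=h(\eta+\beta x)-h(\eta)$. We use the expansion
$$1-h\Big(\frac{1-s}{2}\Big)=\sum_{k\ge1}\alpha_ks^{2k},\qquad \alpha_k=\frac1{2k(2k-1)\ln2},\qquad\sum_k\alpha_k=1 .$$
It gives $\Gamma=\sum_k\alpha_k\beta^{2k}\le\beta^2$. It also shows that $\varphi(x)/\Gamma$ is the average of the nondecreasing sequence $1-(1-2x)^{2k}$ with weights proportional to $\alpha_k\beta^{2k}$. This average is at least the first term. Since $\beta^{2k}$ is nonincreasing, it is at most the average with weights $\alpha_k$, which equals $h(x)$. Hence
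$$1-(1-2x)^2\le\varphi(x)/\Gamma\le h(x)\le2\sqrt x.\tag{10}$$

The choice of question is independent of $(Y,Y')$ given $\mathcal F_t$. Fix the question, with group $S$, and let $O$ be the noisy report of $A_S$. Let $A'_S$ be the value of $A_S$ under the labeling $Y'$, and put $e(S)=\Pr(A_S\ne A'_S)$. Then
$$H(O)=h(\eta+\beta F(S)),\qquad H(O\mid Y')\le h\big(\Pr(O\ne A'_S)\big)=h(\eta+\beta e(S)).$$
By (10),
$$I(Y';O)\ge\Gamma\big\{1-(1-2F(S))^2-2\sqrt{e(S)}\big\}.\tag{11}$$
We bound the last two terms for $S=S_\sigma$.

Let $X_c$ be the set of points at which exactly one of $Y_i,Y'_i$ equals $c$. Then $\sum_c|X_c|=2N\,\mathrm{dist}(Y,Y')$. The indicators $A_{S_\sigma}$ and $A'_{S_\sigma}$ can differ only if some draw falls in $X_c$. Given $Y,Y'$ and $c$, Wald's identity and (4) bound the expected number of such draws by
$$E\sigma\,\frac{|X_c|}{|I|}\le\frac{|X_c|}{M_I}\le\frac{6|X_c|}{M_c}.$$
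An eligible class $c$ is chosen with probability $M_c/M^*$. So (2) gives
$$E\,e(S_\sigma)\le\frac{12N\rho_t}{M^*}\le\frac{24\rho_t}{r_t}\le24\lambda.$$
By Jensen's inequality, $2E\sqrt{e(S_\sigma)}\le\gamma$.

Next put $D=F(S_\sigma)-q_\sigma$. Since $|1-2q_\sigma|\le1/4$ and $\gamma\le1/10$,
$$(1-2F(S_\sigma))^2\le(1-2q_\sigma)^2+|D|+4D^2\le(1-2q_\sigma)^2+\gamma+D^2/\gamma.$$

Exploration questions give nonnegative information. The expression in braces in (11) is at most $1$, so multiplying it by $1-\gamma$ loses at most $\gamma$. Thus
$$\iota_t(Y')\ge\Gamma\{1-3\gamma-E(1-2q_\sigma)^2-ED^2/\gamma\}.$$
Now apply (9) and $\Gamma\le\beta^2$. ∎

### S2.5 Summing over the rounds

Define $\tau=\min\{t:r_t\le\max(\epsilon,\rho_t/\lambda)\}$, so that $\tau\le T$. Lemma 4 applies whenever $t<\tau$. Sum it over $t<\tau\wedge n$ and use (1), (3) and (5). Since $1-(\sqrt5-2)^2=1/\kappa$,
$$\Gamma(1/\kappa-3\gamma)\,E(\tau\wedge n)\le I(Y;Y')+KC\gamma^{-3}\log(2/\epsilon).\tag{12}$$

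For the second entry of the minimum, consider the nonnegative supermartingale $G=\sum_cG_c$. Initially $G\le2Nr_0$. Suppose an exploitation question is asked in a cell above the first level. The union bound and (4) give $F(S_\sigma)\ge1/27$. The first point drawn has $u_{i_1}\ge\sqrt\gamma$ and
$$\operatorname{Cov}(A_{S_\sigma},Z_{i_1})=-F(S_\sigma)\,u_{i_1}.$$
By (6), $G$ decreases by at least $4\beta^2\gamma/729$ in expectation.

The expected number of rounds above the first level is therefore at most $KNr_0/(\beta^2\gamma)$. In every other round, $(1-2q_\sigma)^2\le\gamma$. Summing Lemma 4 again and using $\Gamma\le\beta^2$, we obtain
$$\Gamma(1-4\gamma)\,E(\tau\wedge n)\le I(Y;Y')+KNr_0/\gamma+KC\gamma^{-3}\log(2/\epsilon).\tag{13}$$

For $\gamma\le1/10$, we have $(1/\kappa-3\gamma)^{-1}\le\kappa+5\gamma$ and $(1-4\gamma)^{-1}\le1+7\gamma$. Letting $n\to\infty$ in (12) and (13) gives $E\tau\le\Lambda(I(Y;Y'))$.

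For part 1, let $Y'$ attain $\bar R(\lambda\epsilon)$. Then $\rho_t\le\lambda\epsilon$ always, so $\tau=T$.

For part 2, let $Y'$ attain $R(\lambda\epsilon)$. The process $\rho_t$ is a bounded martingale, so $Er_\tau\le\epsilon+E\rho_\tau/\lambda\le2\epsilon$. ∎

## S3 Proof of Theorem 2

Every prior on $\mathcal H$ has $\bar R(s)\le\log\mathcal N(s)$, as we see by taking $Y'$ to be the nearest element of a cover. Run Algorithm 1 with target error $\gamma\epsilon$. Its expected error is at most $\gamma\epsilon$, and its expected number of questions is at most
$$B=\Gamma^{-1}\big\{(\kappa+5\gamma)\log\mathcal N(\gamma^3\epsilon/100)+KC\gamma^{-4}\log(2/\epsilon)\big\}.$$
For each prior with full support on $\mathcal H$, this strategy has a finite risk vector
$$\ell(y)=E_yT/B+E_y\,\mathrm{dist}(y,\hat Y)/\epsilon,\qquad y\in\mathcal H.$$
The average of $\ell$ under that prior is at most $1+\gamma$.

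We claim that some convex combination of these vectors has all coordinates below $1+2\gamma$. Otherwise, a separating hyperplane gives a probability vector $w$ with $w\cdot\ell\ge1+2\gamma$ for all of them. Mix $w$ with a small amount of the uniform law. Since risks are nonnegative, we obtain a prior of full support under which every such vector has average above $1+\gamma$. This is a contradiction.

The corresponding mixture of strategies proves the upper bound, since $(1+2\gamma)(\kappa+5\gamma)\le\kappa+9\gamma$.

For the converse, take the uniform prior on a maximal subset of $\mathcal H$ with pairwise distances above $2\epsilon/\gamma$. This subset has at least $\mathcal N(2\epsilon/\gamma)$ members. By Markov's inequality, the output identifies the true member with probability at least $1-\gamma$. Fano's inequality and $I(Y;\hat Y)\le\Gamma\,ET$ finish the proof. ∎

## S4 Proof of Theorem 3

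**Part 1.** Up to negation, every question asks whether some point of $S$ has a given label $v$. We keep a record that determines all the answers, together with a set $U$ of untouched points. Initially $U$ is the whole pool. A question with $k=|S\cap U|$ is processed as follows.

- If $k\le4$, record the answer and remove the points of $S$ from $U$.
- If $k>4$, take four points of $S\cap U$, record whether any of them has label $v$, and remove them from $U$. If one does, the answer is determined. If none does, delete them from $S$ and repeat.

The record depends only on labels outside $U$. Given the record, the labels in $U$ therefore keep their original product law and are independent of the other labels.

Give each question a score: the entropy of its new entries, given the earlier record, plus $1/20$ times the expected number of points it removes. We claim that the score is at most $21/20$.

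This is clear for $k\le1$. For $2\le k\le4$, the answer "No" has probability at most $0.6^k$, so the score is at most $h(0.6^k)+k/20$. The three entropies are below $0.943$, $0.753$ and $0.557$, which proves these cases. For $k>4$, induction bounds the score by $0.557+4/20+0.6^4\cdot21/20<1$.

Summing over the questions gives
$$I(Y;\text{record})+\frac{N-E|U|}{20}\le\frac{21}{20}\,ET.$$
By S1, the first term is at least $H(Y)-\log(2eN)$. Every untouched point is mislabeled with probability at least $2/5$, so $E|U|\le5/2$. Finally, $H(Y)=Nh(2/5)<0.971N$, and
$$\frac{20}{21}\Big(1+\frac1{20\cdot0.971}\Big)>1.001 .$$

**Part 2.** Take $N=C/2$, and give point $j$ the default label $2j-1$. With probability $1/2$, all labels take their defaults. Otherwise, one uniformly chosen point $j$ has label $2j$. Then $H(Y)=1+\frac12\log N\le\log C$.

Let $P_0$ and $P_j$ be the laws of the interaction under the default labeling and under a change at $j$. Let $\mathcal E_j$ be the event that the output gives point $j$ its default label. The error requirement implies
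$$P_0(\mathcal E_j)\ge1-C\epsilon\ge\tfrac12,\qquad P_j(\mathcal E_j)\le C^2\epsilon/2\le\sqrt\epsilon/2 .$$
By data processing and $\epsilon\le1/16$,
$$\mathrm{KL}(P_0\,\|\,P_j)\ge\tfrac12\log(2/\sqrt\epsilon)-1\ge\tfrac18\log(1/\epsilon).$$

Let $n_j$ be the number of questions about the classes $2j-1$ and $2j$. Only these questions can distinguish the two labelings. The chain rule gives
$$\mathrm{KL}(P_0\,\|\,P_j)\le E_0n_j\cdot\beta\log\{(1-\eta)/\eta\}.$$
Since $ET\ge\frac12\sum_jE_0n_j$, the bound follows. ∎

## S5 Proof of Theorem 4

A question about $m$ points can be simulated with $m$ single labels, and it gives at most one bit. This proves the lower bound.

The upper bound searches for the first disagreement with a guessed path, an idea also used by Kothari (2014) and Kontonis et al. (2024). Fix an optimal decision tree for single labels. In each phase, start at the current node and follow the more probable child for $m$ steps, or until a leaf is reached. Let $W$ be the first step at which the true path leaves this guessed path, with one extra value if it never does. The value of $W$ determines the next node.

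Whether the first $j$ guesses are all correct is decided by one "All" question and one "Any" question, each on at most $m$ points. A variable with ordered values can be found with an expected number of comparisons at most its entropy plus $2$ (Gilbert and Moore, 1959). So a phase costs at most $2\{H(W\mid\text{current node})+2\}$ questions in expectation.

The sequence of values of $W$ determines $Y$ and is determined by it. By the chain rule, the conditional entropies have expected sum $H(Y)$.

Every phase advances $m$ steps, reaches a leaf, or ends with a departure from the guessed path. Each departure at least halves the probability of the current node, so the expected number of departures is at most $H(Y)$. The expected number of phases is therefore at most $T_1/m+1+H(Y)$. The total expected cost is at most $4T_1/m+6H(Y)+4$. ∎
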